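# Indirect-adaptive MPC with Polytopic Uncertainty: A Convexity Proof of ISS for Interior Parameters and a Counterexample on the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short stability proof for Di Cairano's indirect-adaptive model predictive controller, under its design conditions and for compact convex constraints. The proof uses only convexity and boundedness of the value function. For every true parameter it yields recursive feasibility, constraint satisfaction, and input-to-state stability (ISS) with respect to a relative estimation error. ISS with respect to the norm of the error follows if the true parameter has no zero entry, or if the nonzero entries of the estimates are bounded away from zero. The original theorem claims this last property without restriction, and we show by an example that the claim is false. For polytopic constraints, it becomes true when the horizon is long enough.

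## I. Introduction

Model predictive control (MPC) of an uncertain plant is often paired with an estimator that updates the prediction model. One then needs to know how the estimation error affects constraints and stability. Answers are available for tube-based controllers [5], for controllers with soft state constraints [6], and for nominal MPC under model mismatch [7]. Nominal stability alone does not imply robustness [8].

In [1], Di Cairano introduced an indirect-adaptive MPC (IAMPC) for a plant that is an unknown convex combination of known linear systems. The main result, [1, Theorem 3], asserts recursive feasibility, constraint satisfaction, and input-to-state stability (ISS) with respect to the delayed estimation error, for every true combination vector. The method was extended in [3], [4]. Our statements concern the arXiv text [1], and we make no claim about those extensions.

The proof in [1] goes through four lemmas and two theorems. It relies on the piecewise quadratic structure of the value function to obtain a Lipschitz constant for each predicted parameter sequence, and then takes the largest of these constants [1, Result 2]. Here we replace the Lipschitz argument by one observation. The true next state is a convex combination of the predicted next state and another feasible state, so convexity of the value function bounds the effect of the error.

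This proves the feasibility and constraint claims in full. It proves the ISS claim for every estimator when the true vector has positive entries, and for every true vector when the estimator avoids small nonzero entries. **We do not prove the ISS claim without restriction, because it is false.** We give a design that meets all hypotheses of [1], with the true plant at a vertex, in which arbitrarily small errors keep the state at distance at least one from the origin. In that design the Lipschitz constants above are unbounded. For polytopic constraints, we also show that a longer horizon restores the claim for all true vectors and all estimators.

The tools are classical. Shifting the optimal sequence is the standard MPC argument [2]. Convexity in the analysis of constrained linear MPC, including scaling and mixing of trajectories, appears in [8], [9]. Prolonging a segment to bound the increment of a convex function is a textbook device [10, Sec. 10], which we apply inside the parameter simplex. Our relative error is the separation distance of Aldous and Diaconis [11], and the associated splitting of a probability vector is standard for Markov chains.

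Section II describes the controller, and Section III contains the stability proof. Section IV, on which that proof does not depend, gives the counterexample and the longer-horizon result. Section V concludes.

*Notation:* $[\xi]_i$ is the $i$-th entry of $\xi$, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. Vector inequalities hold entrywise, and matrix inequalities refer to definiteness. $\Xi=\{\xi\in\mathbb R^\ell:\xi\ge0,\ \sum_i[\xi]_i=1\}$, and $i,j$ range over $1,\dots,\ell$. The classes $\mathcal K$ and $\mathcal{KL}$ are as in [2].

## II. Preliminaries and Problem Definition

The plant is
$$x(t+1)=A(\bar\xi)x(t)+Bu(t),\qquad A(\xi)=\sum_i[\xi]_iA_i,\tag{1}$$
with constraints $x\in\mathcal X$, $u\in\mathcal U$ and unknown $\bar\xi\in\Xi$. An estimator supplies an arbitrary sequence $\xi(t)\in\Xi$, $t\ge -N$, where $N$ is the horizon. We now recall the design of [1].

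Let $\mathcal C^{(0)}=\mathcal X$ and $\mathcal C^{(h+1)}=\{x\in\mathcal C^{(h)}:\exists u\in\mathcal U,\ A_ix+Bu\in\mathcal C^{(h)}\ \forall i\}$.

**Assumption 1.** $\mathcal X$ and $\mathcal U$ are compact and convex. The sets $\mathcal C^{(h)}$ reach a fixed point $\mathcal C$, and the origin is interior to
$$\mathcal C_{xu}=\{(x,u)\in\mathcal C\times\mathcal U:\ A_ix+Bu\in\mathcal C\ \ \forall i\}.$$

The sets $\mathcal C$ and $\mathcal C_{xu}$ are then compact and convex, and so
$$(x,u)\in\mathcal C_{xu}\ \Longrightarrow\ A(\xi)x+Bu\in\mathcal C\quad\text{for all }\xi\in\Xi.\tag{2}$$

The stage cost is $L(x,u)=x'Qx+u'Ru$ with $Q,R>0$, and $q$ denotes the smallest eigenvalue of $Q$.

**Assumption 2.** The matrices $G_i$, $E_i$ and $S_i>0$ satisfy, for all $i,j$,
$$\begin{bmatrix}G_i+G_i'-S_i&(A_iG_i+BE_i)'&E_i'&G_i'\\ A_iG_i+BE_i&S_j&0&0\\ E_i&0&R^{-1}&0\\ G_i&0&0&Q^{-1}\end{bmatrix}>0.$$

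Put $P_i=S_i^{-1}$, $K_i=E_iG_i^{-1}$ and $\Phi_i=A_i+BK_i$. As in [12], a Schur complement and the bound $G_i+G_i'-S_i\le G_i'P_iG_i$ give
$$P_i>\Phi_i'P_j\Phi_i+Q+K_i'RK_i.\tag{3}$$
Conversely, if $P_i>0$ and $K_i$ satisfy (3), then Assumption 2 holds with $G_i=S_i=P_i^{-1}$ and $E_i=K_iS_i$.

Let $\mathcal P(\xi)=\sum_i[\xi]_iP_i$ and $\kappa(\xi)=\sum_i[\xi]_iK_i$. The terminal set $\mathcal X_N$ consists of all $x$ such that $(\Pi x,K_i\Pi x)\in\mathcal C_{xu}$ for every $i$ and every finite, possibly empty, product $\Pi$ of the $\Phi_j$. It is a compact convex subset of $\mathcal C$ that contains $0$ and is invariant under each $\Phi_j$.

Take $\xi,\xi^+\in\Xi$ and $x^+=(A(\xi)+B\kappa(\xi))x=\sum_i[\xi]_i\Phi_ix$. By convexity,
$$x\in\mathcal X_N\ \Longrightarrow\ (x,\kappa(\xi)x)\in\mathcal C_{xu},\quad x^+\in\mathcal X_N.\tag{4}$$
Averaging (3) with weights $[\xi]_i[\xi^+]_j$ and using convexity of the quadratic forms gives, for every $x$,
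$$(x^+)'\mathcal P(\xi^+)x^++L(x,\kappa(\xi)x)\le x'\mathcal P(\xi)x.\tag{5}$$

The horizon is chosen from the sets $\mathcal S^{(0)}=\mathcal X_N$ and
$$\mathcal S^{(h+1)}=\{x:\ \forall i\ \exists u_i,\ (x,u_i)\in\mathcal C_{xu},\ A_ix+Bu_i\in\mathcal S^{(h)}\}.\tag{6}$$

**Assumption 3.** $N\ge1$ and $\mathcal C\subseteq\mathcal S^{(N)}$.

At time $t$, the IAMPC sets $\xi_{k|t}=\xi(t-N+k)$ for $0\le k\le N$, solves
$$\begin{aligned}\mathcal V_t(x)=\min\ \ &x_N'\mathcal P(\xi_{N|t})x_N+\sum_{k=0}^{N-1}L(x_k,u_k)\\ \text{s.t.}\ \ &x_{k+1}=A(\xi_{k|t})x_k+Bu_k,\quad (x_k,u_k)\in\mathcal C_{xu},\quad 0\le k<N,\\ &x_0=x,\quad x_N\in\mathcal X_N\end{aligned}\tag{7}$$
for $x=x(t)$, and applies the first optimal input. The delayed estimation error is $\tilde\xi_{0|t}=\bar\xi-\xi_{0|t}$. We count time from an instant at which the state is in $\mathcal C$.

**Remark 1.** These are the design conditions of [1]. Convexity is implicit there, since (7) is treated as a quadratic program, and $0\in\operatorname{int}\mathcal C_{xu}$ is required by its terminal set construction.

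The displayed recursion [1, (18)] has $\mathcal X\times\mathcal U$ where (6) has $\mathcal C_{xu}$. The text around that display and the proof of [1, Theorem 2] require $\mathcal C_{xu}$, and this reading is necessary. Indeed, let $A_1=B=1$, $A_2=-1$, $K_i=-A_i$ and $\mathcal X=\mathcal U=[-1,1]$. Then $\mathcal C_{xu}=\{|x|+|u|\le1\}$ and $\mathcal X_N=[-\frac12,\frac12]$. The displayed recursion accepts $N=1$, yet (7) is infeasible at $x=1$ for a vertex estimate. The counterexample in Section IV is valid under both readings.

**Definition 1.** The closed loop is *ISS in $\mathcal C$ with respect to a signal $e$* if there are $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$ such that
$$\|x(t)\|\le\beta(\|x(0)\|,t)+\alpha\big(\sup\nolimits_\tau\|e(\tau)\|\big)$$
for all $t\ge0$, all $x(0)\in\mathcal C$ and all estimate sequences under consideration.

**Definition 2.** $\mathcal V_t$ is an *ISS Lyapunov function with respect to $e$, with gain $\gamma$*, if there is a constant $\psi$, independent of $t$ and of the estimates, such that $q\|x\|^2\le\mathcal V_t(x)\le\psi\|x\|^2$ on $\mathcal C$, and if in closed loop
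$$\mathcal V_{t+1}(x(t+1))\le\mathcal V_t(x(t))-q\|x(t)\|^2+\gamma\|e(t)\|.\tag{8}$$

Such a function implies ISS. The right side of (8) is at most $(1-q/\psi)\mathcal V_t(x(t))+\gamma\|e(t)\|$, and iterating gives
$$\|x(t)\|^2\le\frac\psi q\Big(1-\frac q\psi\Big)^t\|x(0)\|^2+\frac{\psi\gamma}{q^2}\sup_\tau\|e(\tau)\|.$$

**Problem 1.** Under Assumptions 1–3 and for $x(0)\in\mathcal C$, show that (7) stays feasible and the constraints hold, and determine whether the closed loop is ISS in $\mathcal C$ with respect to $\tilde\xi_{0|t}$.

## III. Constrained IAMPC: ISS by Convexity

### A. Feasibility and bounds on the value function

Let $r>0$ be the radius of a closed ball about the origin contained in $\mathcal C$, and let
$$M=N\max_{\mathcal C_{xu}}L+\max_i\max_{x\in\mathcal X_N}x'P_ix.$$

**Lemma 1.** Under Assumptions 1–3, problem (7) has a solution for every $x\in\mathcal C$ and all estimates. On $\mathcal C$, the function $\mathcal V_t$ is convex and satisfies
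$$\mathcal V_t(x)\le M,\qquad q\|x\|^2\le\mathcal V_t(x)\le M\|x\|^2/r^2.$$

*Proof.* The sets $\mathcal S^{(h)}$ are convex by induction. If $x\in\mathcal S^{(h+1)}$, with inputs $u_i$ as in (6), then $u=\sum_i[\xi]_iu_i$ satisfies $(x,u)\in\mathcal C_{xu}$ and $A(\xi)x+Bu\in\mathcal S^{(h)}$. Doing this $N$ times from $x\in\mathcal C\subseteq\mathcal S^{(N)}$ produces a feasible trajectory. The minimum is attained by compactness.

With the initial state left free, the feasible trajectories form a convex set containing zero. On this set the cost is a convex quadratic form lying between $q\|x_0\|^2$ and $M$. Hence $\mathcal V_t$ is convex, $q\|x\|^2\le\mathcal V_t(x)\le M$, and $\mathcal V_t(\theta x)\le\theta^2M$ for $x\in\mathcal C$ and $\theta\in[0,1]$. Taking $\|x\|=r$ gives the quadratic upper bound inside the ball. Outside the ball it follows from $\mathcal V_t\le M$. ∎

### B. Effect of the estimation error

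Define the *relative error*
$$\mu(t)=\min\{\mu\in[0,1]:\ \bar\xi\ge(1-\mu)\,\xi_{0|t}\}.\tag{9}$$
It vanishes exactly when $\xi_{0|t}=\bar\xi$.

**Theorem 1.** Let Assumptions 1–3 hold, and let $\bar\xi\in\Xi$ and $x(0)\in\mathcal C$.

(i) For all $t\ge0$, problem (7) is feasible, $x(t)\in\mathcal C\subseteq\mathcal X$, and $u(t)\in\mathcal U$.

(ii) $\mathcal V_t$ is an ISS Lyapunov function with respect to $\mu$, with gain $M$.

(iii) Fix $\delta>0$, and suppose that

- (a) every entry of $\bar\xi$ is at least $\delta$, or
- (b) every nonzero entry of every estimate is at least $\delta$.

Then $\mathcal V_t$ is an ISS Lyapunov function with respect to $\tilde\xi_{0|t}=\bar\xi-\xi(t-N)$, with gain $M/\delta$. In particular, the closed loop is ISS in $\mathcal C$ with respect to $\tilde\xi_{0|t}$.

*Proof.* (i) This follows by induction from Lemma 1 and (2).

(ii) Write $x=x(t)$, $u=u(t)$, $\mu=\mu(t)$, and let $z=A(\xi_{0|t})x+Bu$ be the predicted next state. Remove the first step of the optimal trajectory and append the input $\kappa(\xi_{N|t})x_N$. Since $\xi_{k|t+1}=\xi_{k+1|t}$, (4) shows that the result is feasible from $z$ at time $t+1$. By (5),
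$$\mathcal V_{t+1}(z)\le\mathcal V_t(x)-q\|x\|^2.\tag{10}$$

The vector $\bar\xi-(1-\mu)\xi_{0|t}$ is nonnegative and its entries sum to $\mu$. It therefore equals $\mu\zeta$ for some $\zeta\in\Xi$, and
$$x(t+1)=(1-\mu)\,z+\mu\,\big(A(\zeta)x+Bu\big).$$
Both points on the right are in $\mathcal C$ by (2). Lemma 1 and (10) now give
$$\mathcal V_{t+1}(x(t+1))\le(1-\mu)\mathcal V_{t+1}(z)+\mu M\le\mathcal V_t(x)-q\|x\|^2+M\mu.$$

(iii) If $\mu(t)>0$, then by (9) there is an index $i$ with $[\xi_{0|t}]_i>[\bar\xi]_i$ and
$$\mu(t)=\frac{[\xi_{0|t}]_i-[\bar\xi]_i}{[\xi_{0|t}]_i}.$$
Under (a) or (b) the denominator is at least $\delta$. Hence $\mu(t)\le\|\tilde\xi_{0|t}\|/\delta$, and (ii) applies. ∎

### C. Comments on the hypotheses

Every $\bar\xi$ in the relative interior of $\Xi$ satisfies (a) with $\delta=\min_i[\bar\xi]_i$. For these plants, Theorem 1 gives all conclusions of [1, Theorem 3], on all of $\mathcal C$, for every estimator, and with an expansion term linear in the error.

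Case (b) covers every $\bar\xi\in\Xi$. For $\delta\le1/\ell$, it can be enforced by setting the entries of the estimate below $\delta$ to zero and renormalizing. The error in (iii) is then that of the modified estimate.

The proof looks at one step at a time, so it also applies when $\bar\xi$ varies with $t$.

## IV. Boundary Parameters: Counterexample and Longer Horizons

### A. Failure of ISS at a vertex

We now show that the restriction in Theorem 1(iii) cannot simply be removed.

**Proposition 1.** There is a design satisfying Assumptions 1–3, with box constraints, $\mathcal C_{xu}=\mathcal X\times\mathcal U$, $\ell=2$, $N=3$ and $\bar\xi=(1,0)$, and there is $x(0)\in\mathcal C$, with the following property. If $\xi(t)=(1-\varepsilon(t),\varepsilon(t))$ with $\varepsilon(t)\in(0,\frac1{14}]$ nonincreasing, then $\|x(t)\|\ge1$ for all $t\ge0$. Consequently, the closed loop is not ISS in $\mathcal C$ with respect to $\tilde\xi_{0|t}$.

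*Proof.* Write $x=(a,s,b,c,d,y)$ and $u=(v,w,p)$, and let $g(x)=(7b-a-2s)/5$. Define
$$A_1x+Bu=(v,\,w,\,a,\,b,\,c,\,d),\qquad A_2x+Bu=(v,\,w,\,0,\,b,\,g(x),\,d),$$
$$\mathcal X=[-1,1]^4\times[-2,2]^2,\qquad\mathcal U=[-1,1]^3,\qquad Q=I,\qquad R=\operatorname{diag}(1,100,1),$$
$$K_ix=(0,0,y),\qquad P_i=\operatorname{diag}(21,12,19,7,5,3).$$
The input $p$ serves only to shape the terminal set, and $\Phi_i=A_i$.

*Assumption 1.* Since $|g|\le2$ on $\mathcal X$, both vertex systems map $\mathcal X\times\mathcal U$ into $\mathcal X$. Thus $\mathcal C=\mathcal X$ and $\mathcal C_{xu}=\mathcal X\times\mathcal U$.

*Assumption 2.* For $i=1$ and $i=2$, the quadratic forms on the right of (3) are
$$20a^2+s^2+8b^2+6c^2+4d^2+2y^2\quad\text{and}\quad a^2+s^2+8b^2+c^2+4d^2+2y^2+5g(x)^2.$$
By Cauchy–Schwarz, $5g(x)^2\le10.8\,(a^2+s^2+b^2)$, so (3) holds.

*Assumption 3.* The terminal set is
$$\mathcal X_N=\{x\in\mathcal X:\ |y|\le1,\ |d|\le1,\ |g(x)|\le1,\ |7a/5|\le1\}.$$
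These four conditions are necessary, because they bound the last entries of $x$, $A_1x$, $A_1A_2x$ and $A_1A_2A_1x$. They are sufficient, because the set they define is invariant under $A_1$ and $A_2$.

From any $x_0\in\mathcal X$, apply $v=p=0$, with $w=a$ at vertex 1 and $w=0$ at vertex 2. For $k\ge1$ we get $a_k=0$ and $s_k=b_k$, so $|g(x_k)|=|b_k|\le1$. Hence $|d_2|,|d_3|,|y_3|\le1$, and $x_3\in\mathcal X_N$ for every sequence of vertices. Thus $\mathcal C\subseteq\mathcal S^{(3)}$.

*The optimal input.* Consider (7) from any $x_0\in\mathcal X$ with $a_0=b_0=1$, and put $\varepsilon_k=[\xi_{k|t}]_2$. We claim that the optimal solution has $v_0=1$.

We have $b_1=1-\varepsilon_0$ and $c_1=1$, so
$$y_3=d_2=1+\frac{\varepsilon_1}{5}\,(2-7\varepsilon_0-v_0-2w_0).\tag{11}$$
Since $\varepsilon_1>0$, the constraint $y_3\le1$ forces $v_0+2w_0\ge2-7\varepsilon_0\ge\frac32$. Therefore $w_0\ge\frac14$.

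The constraint $|d_3|\le1$ holds for all inputs in $\mathcal U$. Indeed, $0\le c_2=1-\varepsilon_0\le1-\varepsilon_2$. Also $b_2=(1-\varepsilon_1)v_0$, so $-2\le g(x_2)\le2-\frac75\varepsilon_1\le2-\varepsilon_2$. It follows that
$$-2\varepsilon_2\le d_3=(1-\varepsilon_2)c_2+\varepsilon_2g(x_2)\le(1-\varepsilon_2)^2+\varepsilon_2(2-\varepsilon_2)=1.$$

Suppose the optimal solution has $v_0<1$, and replace $(v_0,w_0)$ by $(v_0+2\sigma,w_0-\sigma)$ for small $\sigma>0$. This leaves $y_3$, $a_3$ and $g(x_3)$ unchanged, so the trajectory stays feasible. Only the following variables change, and each has modulus at most one.

| Variable | $v_0$ | $a_1$ | $b_2$ | $c_3$ | $d_3$ | $w_0$ | $s_1=w_0$ |
|---|---|---|---|---|---|---|---|
| Weight in the cost | 1 | 1 | 1 | 7 | 5 | 100 | 1 |
| Derivative in $\sigma$ | $2$ | $2$ | $2(1-\varepsilon_1)$ | $2(1-\varepsilon_1)$ | $\frac{14}5\varepsilon_2(1-\varepsilon_1)$ | $-1$ | $-1$ |

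Half the derivative of the cost at $\sigma=0$ is thus at most $2+2+2+14+1-\frac{101}4<0$. This contradicts optimality and proves the claim.

*The closed loop.* The true plant has $a(t+1)=v(t)$ and $b(t+1)=a(t)$. Starting in $\mathcal X$ with $a(0)=b(0)=1$, the claim gives $a(t)=b(t)=1$ for all $t$. For constant $\varepsilon$, Definition 1 would then imply $1\le\alpha(\sqrt2\,\varepsilon)$ for all $\varepsilon\in(0,\frac1{14}]$, which no $\alpha\in\mathcal K$ satisfies. ∎

The cause is visible in (11). The terminal constraint on $y_3$ restricts the input by a fixed amount for every $\varepsilon_1>0$, and not at all for $\varepsilon_1=0$. Choosing $\varepsilon(t)\downarrow0$ shows that the state can fail to approach the origin even when the estimate converges exponentially to $\bar\xi$.

### B. ISS for all parameters with a longer horizon

For polytopic constraints, the failure disappears once the terminal set can be reached with a margin. We use Hoffman's bound.

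**Result 1** ([13])**.** For each matrix $H$ there is a constant $c_H$ such that, whenever $\{u:Hu\le f\}$ is nonempty, the distance of any $u$ to this set is at most $c_H\|\max(Hu-f,0)\|$.

**Proposition 2.** Let Assumptions 1–3 hold, and let $\mathcal X$ and $\mathcal U$ be polytopes. There is an integer $N_1$, independent of $N$, with the following property. If $N\ge N_1$ and $\mathcal C\subseteq\mathcal S^{(N-N_1)}$, then $\mathcal V_t$ is an ISS Lyapunov function with respect to $\tilde\xi_{0|t}$, with one gain for all $\bar\xi\in\Xi$ and all estimates.

*Proof.* By (5), the terminal law is exponentially stabilizing, uniformly over parameter sequences. Since $0\in\operatorname{int}\mathcal C_{xu}$, the set $\mathcal X_N$ therefore contains a ball about the origin. It also follows that, for some $N_1$, the terminal law takes $\mathcal X_N$ into $\frac12\mathcal X_N$ in $N_1$ steps. Under the stated condition on $N$, every state in $\mathcal C$ thus has a feasible trajectory ending in $\frac12\mathcal X_N$.

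Let $z,\hat z\in\mathcal C$ and $\Delta=\|\hat z-z\|$. The constants in $O(\cdot)$ below depend only on the design. Write the polytope $\mathcal C_{xu}$ as $\{Fx+Hu\le f\}$. Its slice over each $\hat x\in\mathcal C$ is nonempty. By Result 1, for any $(x,u)\in\mathcal C_{xu}$ this slice contains some $\hat u$ with $\|\hat u-u\|\le c_H\|F(\hat x-x)\|$.

Apply this step by step along the optimal trajectory $T$ from $z$. We obtain a trajectory $\hat T$ from $\hat z$ that satisfies the dynamics and stage constraints of (7), remains in $\mathcal C$ by (2), and is within $O(\Delta)$ of $T$. It ends in $(1+\eta)\mathcal X_N$ for some $0\le\eta=O(\Delta)$.

Let $T^\circ$ be a feasible trajectory from $\hat z$ ending in $\frac12\mathcal X_N$. Then $(\hat T+2\eta T^\circ)/(1+2\eta)$ ends in $\mathcal X_N$, is feasible from $\hat z$, and is within $O(\Delta)$ of $T$. The cost is uniformly Lipschitz on bounded sets of trajectories, so $\mathcal V_t(\hat z)\le\mathcal V_t(z)+O(\Delta)$ for every $t$.

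Use this bound at time $t+1$, with $z$ as in (10) and $\hat z=x(t+1)$. Then $\Delta=\|\sum_i[\tilde\xi_{0|t}]_iA_ix(t)\|=O(\|\tilde\xi_{0|t}\|)$, and (8) follows from (10). Lemma 1 supplies the quadratic bounds. ∎

The sets $\mathcal S^{(h)}$ increase with $h$, since $\mathcal S^{(0)}\subseteq\mathcal S^{(1)}$ by (4). Hence adding at least $N_1$ steps to any horizon allowed by Assumption 3 meets the condition of Proposition 2.

The last step of the proof also shows that a Lipschitz constant common to all $\mathcal V_t$ would imply ISS. No such constant can therefore exist in Proposition 1, contrary to [1, Result 2].

## V. Conclusions and Future Work

Under the IAMPC design conditions, convexity gives recursive feasibility, constraint satisfaction and ISS with respect to the relative error (9), for every true parameter. ISS with respect to the norm of the error can fail on the boundary of the simplex. It holds for interior parameters, for estimates whose nonzero entries are bounded below, and for polytopic constraints with a sufficiently long horizon. We leave open the exact characterization of the designs for which it holds on the whole simplex at the shortest admissible horizon.

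## References

[1] S. Di Cairano, "Indirect-adaptive model predictive control for linear systems with polytopic uncertainty," arXiv:1509.07170, 2015.

[2] J. B. Rawlings and D. Q. Mayne, *Model Predictive Control: Theory and Design*. Nob Hill, 2009.

[3] D. Fan and S. Di Cairano, "Further results and properties of indirect adaptive model predictive control for linear systems with polytopic uncertainty," in *Proc. American Control Conf.*, 2016, pp. 2948–2953.

[4] S. Di Cairano and C. Danielson, "Indirect adaptive model predictive control and its application to uncertain linear systems," *Int. J. Robust Nonlinear Control*, 2020, doi:10.1002/rnc.5166.

[5] X. Lu, M. Cannon, and D. Koksal-Rivet, "Robust adaptive model predictive control: Performance and parameter estimation," arXiv:1911.00865, 2019.

[6] J. Köhler, "Certainty-equivalent adaptive MPC for uncertain nonlinear systems," arXiv:2603.17843, 2026.

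[7] S. J. Kuntz and J. B. Rawlings, "Beyond inherent robustness: Strong stability of MPC despite plant-model mismatch," arXiv:2411.15452, 2024.

[8] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Examples when nonlinear model predictive control is nonrobust," *Automatica*, vol. 40, pp. 1729–1738, 2004.

[9] A. Boccia, L. Grüne, and K. Worthmann, "Stability and feasibility of state-constrained linear MPC without stabilizing terminal constraints," in *Proc. MTNS*, 2014.

[10] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[11] D. Aldous and P. Diaconis, "Strong uniform times and finite random walks," *Adv. Appl. Math.*, vol. 8, pp. 69–97, 1987.

[12] J. Daafouz and J. Bernussou, "Parameter dependent Lyapunov functions for discrete time systems with time varying parametric uncertainties," *Systems & Control Letters*, vol. 43, pp. 355–359, 2001.

[13] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.
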